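\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\K}{\mathbb K}
\renewcommand{\H}{\mathbb H}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E\,}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Fi}{\mathbf\Phi}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ri}{ri}

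\begin{document}

\begin{center}
\Large\textbf{One quaternion Gaussian measurement\\ is worth four real ones}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We show that the Crofton formula for convex cones holds for complex and quaternion Gaussian matrices up to a logarithmic number of rows, uniformly over all cones and all dimensions. To this precision, the whole success curve of any convex reconstruction method is that of a real Gaussian matrix with two or four times as many rows and columns. For $\ell_1$-norm minimization with sparsity proportional to the length $n$, we find the mean number of required measurements up to $O(\ln n)$ and prove a central limit theorem for it.
\end{abstract}

\section{Introduction}

Let $\K$ be $\R$, $\C$ or the quaternion algebra $\H$, and let $d=1,2,4$ be its real dimension. A signal $x_0\in\K^n$ is the unique minimizer of a convex function under the constraint $\Fi x=\Fi x_0$ precisely when $\ker\Fi$ contains no descent direction at $x_0$. These directions form a convex cone, which leads to the following quantity.

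\begin{definition}
Let $C\subset\K^n\cong\R^{dn}$ be a closed convex cone. Draw independent rows from $\K^{1\times n}$ whose real components are independent $\mathcal N(0,1)$ variables, and let $\Fi^{(m)}\in\K^{m\times n}$ consist of the first $m$ of them. The measurement number of $C$ is the random variable
$$\kappa(C)=\min\{m\geq0:\ \ker\Fi^{(m)}\cap C=\{0\}\}.$$
\end{definition}

Over $\R$ this variable is well understood. By the Crofton formula it agrees, up to an error of at most one, with the variable $V_C$ whose distribution is given by the intrinsic volumes of $C$. Amelunxen, Lotz, McCoy and Tropp \cite{almt} deduced that every convex method has a phase transition at the statistical dimension $\delta(C)=\E V_C$, of width $O(\sqrt{\delta(C)})$. Goldstein, Nourdin and Peccati \cite{gnp} showed that the transition typically has a Gaussian shape.

For quaternions, Bade\'nska and B{\l}aszczyk \cite{bb} proved that Gaussian matrices have the restricted isometry property, which together with \cite{bb2} gives a sufficient number of measurements for sparse reconstruction. They noted that their bound is not sharp. They also suggested that quaternion signals are easier to reconstruct than real ones because the Rayleigh quotient $\norm{\Fi x}^2/\norm x^2$ has a four times smaller variance. Indeed, on a \emph{single} vector, $m$ quaternion measurements act exactly like $4m$ independent real ones \cite[Lemma~3.1]{bb}.

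On a cone such an identity fails, already over $\C$. The kernel of one complex measurement meets the cone $\{(x_1,x_2)\in\R\times\C:|x_2|\leq x_1\}$ nontrivially with probability $1/2$. For an isometric copy of this cone in $\R^3\subset\C^3$ the probability is $1-1/\sqrt2$. Thus the intrinsic volumes do not determine the law of $\kappa(C)$.

Here we prove that the discrepancy is always very small: \emph{for every closed convex cone, $\kappa(C)$ and $V_C$ can be coupled so that}
\begin{equation}\label{intro}
\E\Big|\kappa(C)-\frac{V_C}{d}\Big|\leq A\ln\big(2+\delta(C)\big),
\end{equation}
\emph{where $A$ is an absolute constant.} We also compare the two distribution functions with an exponentially decaying error (Theorem~\ref{main}). The right-hand side of \eqref{intro} is far below the typical width $\sqrt{\delta(C)}$ of the transition. Therefore its location, width and shape all carry over from the real theory. For $\ell_1$-norm minimization we compute them explicitly and confirm the explanation proposed in \cite{bb} (Theorem~\ref{sparse}).

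\medskip
Let us compare this with earlier work. Yang, Zhang and Xie \cite{yzx} observed numerically that complex $\ell_1$-norm minimization has the transition curve of a real block-sparse problem, studied in \cite{stojnic}. Maleki, Anitori, Yang and Baraniuk \cite{camp} derived this curve from a message passing algorithm. The universality theorems of \cite{ot,ash} locate phase transitions to first order. They assume independent entries or independent rows, whereas the real rows of $\Fi$ come in groups of $d$ which determine each other.

The form $\re(y^*\Fi x)$ is a real Gaussian bilinear form in matrix variables with $d$ columns. The recent Gordon-type theorems for such variables \cite{mg,mc} are thus the closest general tool, and we claim no novelty for the first-order location of the transition. These theorems compare optimal values, however, and an error of order one in $\min\norm{\Fi x}$ over unit vectors of $C$ already corresponds to about $\sqrt m$ rows. We know of no earlier result which resolves the transition window over $\C$ or $\H$, even for the $\ell_1$-norm. Exact kinematic formulas are known in Hermitian spaces \cite{bf} and in the quaternionic plane \cite{bs}, but they involve many invariants besides the intrinsic volumes.

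\medskip
Our proof moves continuously from $\Fi$ to a real Gaussian matrix. As in Plackett's method \cite{plackett}, the derivative of the success probability is a boundary integral. The boundary consists of the matrices whose kernel touches the cone; for real random subspaces this set was studied by Amelunxen and B\"urgisser \cite{ab}. Because the two ensembles agree on every single vector, the integrand is a derivative in a \emph{tangent} direction. An integration by parts then gains a factor of order $1/\sqrt m$. Separately, we show that the Gaussian area of the boundary is at most $A\sqrt m$ times the probability that $m$ or $m+1$ measurements are needed. The two factors cancel.

\medskip
Section~2 collects the notation and a geometric lemma in $\K^2$. Section~3 introduces the interpolating matrices and an inequality for Gaussian determinants. The main theorem is proved in Section~4 and applied to signal reconstruction in Section~5. Section~6 lists what remains open.

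\section{Quaternions and convex cones}

Until Section~5 we assume that $\K=\C$ or $\K=\H$, and we write $M=dm$, $N=dn$. The letter $A$ denotes positive absolute constants, which may change from line to line.

We identify $\K^n$ with $\R^N$, with the real inner product $\ip{x,x'}=\re(x^*x')$. Transposes and determinants refer to real matrices, and matrices carry the Frobenius norm. Let $e_1,\dots,e_{d-1}$ be the imaginary units of $\K$ and put $J_ax=xe_a$, in any dimension. These maps are orthogonal and $J_a^2=-\Id$, so
\begin{equation}\label{skew}
\ip{J_ax,x}=0\quad\text{for all }x.
\end{equation}
The group $U(m,\K)$ of matrices with $U^*U=\Id$ acts on $\K^m$ from the left. It commutes with every $J_a$ and is transitive on the unit sphere.

For a convex cone $C$, we denote by $\ri C$ its relative interior and by $C^\circ=\{w:\ip{w,x}\leq0\text{ for all }x\in C\}$ its polar. The intrinsic volumes of a closed convex cone $C\subset\R^N$ form a probability distribution on $\{0,\dots,N\}$, and $V_C$ is a random variable with this distribution. We need two known facts. First, if $g$ is a standard Gaussian vector, then
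\begin{equation}\label{steiner}
\dist^2(g,C^\circ)\sim\chi^2(V_C),
\end{equation}
a Chi-square variable with a random number of degrees of freedom \cite{mt}. Second, if $\mathbf\Gamma\in\R^{M\times N}$ has independent $\mathcal N(0,1)$ entries, then the Crofton formula and the interlacing inequalities \cite[Section~5]{almt} give
\begin{equation}\label{crofton}
\Prob(V_C<M)\leq\Prob(\ker\mathbf\Gamma\cap C=\{0\})\leq\Prob(V_C\leq M).
\end{equation}
For a subspace, $V_C=\dim C$ and \eqref{crofton} is immediate.

A \emph{line} in $\K^2$ is a set $\ell=z\K$ with $z\neq0$. The lines form a $d$-dimensional sphere, which we equip with the angular distance and the uniform probability measure. We say that $\ell$ \emph{touches} a convex cone $D\subset\K^2$ if
$$\ell\cap D\neq\{0\}\quad\text{and}\quad\ell^\perp\cap D^\circ\neq\{0\}.$$
No line touches $\{0\}$ or $\K^2$.

\begin{lemma}\label{lines}
For every convex cone $D\subset\K^2$ and every $\theta\in(0,1)$, the lines at distance less than $\theta$ from some line touching $D$ form a set of measure at most $A\theta$.
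\end{lemma}

\begin{proof}
To each touching line $\ell$ assign unit vectors $z\in\ell\cap D$ and $w\in\ell^\perp\cap D^\circ$. They are the columns of a matrix in $U(2,\K)$. Cover this group by a fixed number of sets of diameter at most $1/4$. It suffices to treat the lines whose matrices lie in one of these sets. After a unitary change of coordinates, all these matrices are within $1/4$ of $\Id$.

Such a line equals $(1,q)^T\K$, where $q=z_2z_1^{-1}$ and $|q|\leq1$. From $w^*z=0$ we get $\overline{w_1}=-\overline{w_2}\,q$. If $z',q'$ belong to a second line, then
$$0\geq\ip{w,z'}=\re\big(\overline{w_2}(q'-q)z_1'\big)\geq\re(q'-q)-\tfrac12|q'-q|,$$
because $w_2$ and $z_1'$ have modulus at most $1$ and lie within $1/4$ of $1$. Exchanging the two lines, we obtain $|\re(q'-q)|\leq\frac12|q'-q|$, and hence $|q'-q|\leq2|\im(q'-q)|$.

The line is therefore a Lipschitz function, with an absolute constant, of $\im q$, which lies in the unit ball of $\R^{d-1}$. So our lines are covered by $A\theta^{1-d}$ balls of radius $\theta$. A ball of radius $2\theta$ has measure at most $A\theta^d$, and the lemma follows.
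\end{proof}

\section{Interpolating Gaussian random matrices}

Regard $\Fi=\Fi^{(m)}$ as a real $M\times N$ matrix, let $\mathbf\Gamma$ be an independent real Gaussian matrix as in \eqref{crofton}, and set
$$G=G_t^{(m)}=\sqrt{1-t}\,\Fi+\sqrt t\,\mathbf\Gamma,\qquad t\in[0,1].$$
For fixed $t$, the matrix $G$ consists of the first $m$ terms of an i.i.d.\ sequence of $d\times N$ blocks $B_1,B_2,\dots$, one for each measurement. Its law is invariant under left multiplication by $U(m,\K)$. For a closed convex cone $C$, let $\kappa_t$ be the least $m$ with $\ker G_t^{(m)}\cap C=\{0\}$. Then $\kappa_0=\kappa(C)$, while $\kappa_1$ is described by \eqref{crofton}.

\begin{lemma}\label{cov}
As a Gaussian vector in $\R^{M\times N}$, the matrix $G$ has the covariance operator
$$\Sigma_t=\Id+(1-t)T,\qquad\text{where}\quad TX=\sum_{a=1}^{d-1}J_aXJ_a^T.$$
Its eigenvalues lie in $[t,d]$. For unit vectors $x$ and $y$, both $Gx$ and $G^Ty$ are standard Gaussian vectors.
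\end{lemma}

\begin{proof}
The matrices over $\K$ form the subspace $\mathcal L$ of real matrices commuting with all $J_a$. Their squared Frobenius norm is $d\sum|\phi_{ij}|^2$, so $\Fi$ has covariance $dP_{\mathcal L}$, where $P_{\mathcal L}$ is the orthogonal projection onto $\mathcal L$. This projection is the average of the conjugations by the group $\{\pm\Id,\pm J_a\}$, that is, $dP_{\mathcal L}=\Id+T$. Hence $\Sigma_t=t\,\Id+(1-t)dP_{\mathcal L}$, which gives the first two claims. By \eqref{skew} we have $\ip{T(yx^T),yx^T}=0$. So $\ip{y,Gx}$ has variance one for all unit $x,y$, which gives the last claim.
\end{proof}

Next we transfer Lemma~\ref{lines} to these matrices. For $m\geq1$ consider the random convex cone
$$D=\big\{(B_mx,B_{m+1}x):\ x\in C,\ B_1x=\dots=B_{m-1}x=0\big\}\subset\K^2,$$
and the line $\ell_0=\{0\}\times\K$. We write $y_m\in\K$ for the last coordinate of $y\in\K^m$. We will use the following observation twice:
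\begin{equation}\label{touch}
x\in C,\quad Gx=0,\quad G^Ty\in C^\circ,\quad y_m\neq0,\quad B_{m+1}x\neq0\quad\Longrightarrow\quad\ell_0\text{ touches }D.
\end{equation}
Indeed, $(0,B_{m+1}x)\in\ell_0\cap D$. Also $(y_m,0)\in\ell_0^\perp\cap D^\circ$, because $\ip{y_m,B_mx'}=\ip{y,Gx'}\leq0$ for every $x'\in C$ annihilated by $B_1,\dots,B_{m-1}$.

\begin{lemma}\label{dich}
Let $C$ be a closed convex cone, $t\in[0,1]$ and $m\geq1$.
\begin{enumerate}
\item[(a)] Almost surely, $\ker G\cap C=\{0\}$ or $GC=\R^M$.
\item[(b)] For $\theta\in(0,1)$, let $\mathcal E_\theta$ be the event that some line at distance less than $\theta$ from $\ell_0$ touches $D$. Then
$$\Prob(\mathcal E_\theta)\leq A\theta\,\Prob\big(\kappa_t\in\{m,m+1\}\big).$$
\end{enumerate}
\end{lemma}

\begin{proof}
The law of $D$ is invariant under $U(2,\K)$, so we may replace $\ell_0$ by an independent uniform line. Lemma~\ref{lines} gives
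\begin{equation}\label{Etheta}
\Prob(\mathcal E_\theta)\leq A\theta\,\Prob\big(D\neq\{0\},\ D\neq\K^2\big).
\end{equation}
In particular, $\ell_0$ touches $D$ with probability zero.

If both alternatives in (a) fail, there are nonzero $x\in C$ and $y$ with $Gx=0$ and $G^Ty\in C^\circ$. Since the blocks are exchangeable, it suffices to exclude this with $y_m\neq0$. Given such $G$ and $x$, we have $B_{m+1}x\neq0$ almost surely, and then $\ell_0$ touches $D$ by \eqref{touch}. This proves (a).

If $D\neq\{0\}$, then $\kappa_t\geq m$. If $D\neq\K^2$, then $G_t^{(m+1)}C\neq\R^{M+d}$, so $\kappa_t\leq m+1$ almost surely by (a). Thus (b) follows from \eqref{Etheta}.
\end{proof}

The last tool shows that the determinant of a large Gaussian matrix depends only weakly on any single entry.

\begin{lemma}\label{det}
Let $X$ be a real square Gaussian matrix with arbitrary mean and with covariance operator at least $t\,\Id$, $t>0$. Suppose that its rows, apart from the first, contain $r$ disjoint groups of $d$ rows, where each group is centered, has covariance at most $d\,\Id$, and is independent of the rest of $X$. Let $X_0$ be $X$ without its first row and first column. Then
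$$\E(\det X)^2\geq t\Big(1+\frac{tr}{d+2}\Big)\,\E(\det X_0)^2.$$
\end{lemma}

\begin{proof}
An empty determinant is $1$. Write $X=X'+\sqrt t\,W$, where $W$ has independent $\mathcal N(0,1)$ entries and is independent of $X'$. Condition on everything except the first row and column of $W$. Then $\det X$ is a polynomial in these entries, of degree at most one in each. The coefficient of $W_{11}$ is $\sqrt t\det X_0$. The coefficients of $W_{i1}W_{1j}$, $i,j>1$, are the entries of $-t\cof X_0$, where $\cof$ denotes the cofactor matrix. Distinct square-free monomials are orthonormal, so
\begin{equation}\label{cof}
\E(\det X)^2\geq t\,\E(\det X_0)^2+t^2\,\E\norm{\cof X_0}^2.
\end{equation}

Now fix one group and condition on the other rows of $X_0$. They are almost surely linearly independent; let $v$ be the volume they span. Project the rows of the group onto their $d$-dimensional orthogonal complement. In an orthonormal basis this gives a centered Gaussian $d\times d$ matrix $Y$ with covariance at most $d\,\Id$, and $(\det X_0)^2=v^2(\det Y)^2$. The norm of the $i$-th row of a cofactor matrix is the volume spanned by the rows other than the $i$-th. Hence the group contributes $v^2\norm{\cof Y}^2$ to $\norm{\cof X_0}^2$.

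Write $Y$ as a linear image of a standard Gaussian vector $\xi\in\R^{d^2}$, with $\norm Y^2\leq d\norm\xi^2$. Since $d\det Y=\ip{Y,\cof Y}$, and $\norm{\cof Y}^2$ is homogeneous of degree $2d-2$ in $\xi$, integration in polar coordinates gives
$$\E(\det Y)^2\leq\frac1d\,\E\big(\norm\xi^2\norm{\cof Y}^2\big)=\frac{d^2+2d-2}{d}\,\E\norm{\cof Y}^2\leq(d+2)\,\E\norm{\cof Y}^2.$$
Summing over the groups, we get $\E\norm{\cof X_0}^2\geq\frac r{d+2}\E(\det X_0)^2$. It remains to insert this in \eqref{cof}.
\end{proof}

\section{Proof of the Crofton formula}

We first treat polyhedral cones. Call $C$ \emph{generic} if it is generated by finitely many vectors $a_i$, at least $N$ in number, such that $0\notin\conv\{a_i\}$ and any $N$ of them are linearly independent. In the next three lemmas $C$ is generic, $1\leq m<n$ and $t\in(0,1]$. We denote by $p_t$ the density of $G$ and consider the open set
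$$\Omega=\{G\in\R^{M\times N}:\ \ker G\cap C=\{0\}\}=\{G:\ 0\notin\conv\{Ga_i\}\}.$$

For a set $I$ of $M$ indices, let $L_I$ be the span of the $a_i$, $i\in I$. Let $S_I$ be the set of their strictly positive combinations of norm one, and let
$$W_I=\{w\in L_I^\perp:\ \ip{w,a_j}<0\text{ for all }j\notin I\}.$$
For $x\in S_I$, a unit vector $y\in\R^M$ and $w\in W_I$, consider the affine space
$$\mathcal F=\mathcal F(x,y,w)=\{G:\ Gx=0,\ G^Ty=w\}=yw^T+y^\perp\otimes x^\perp.$$
Every $G\in\mathcal F$ maps $L_I\cap x^\perp$ into $y^\perp$, and both spaces have dimension $M-1$. Let $\Delta(G)$ be the determinant of this map in orthonormal bases. Finally, let $\mathcal B$ be the set of all matrices which lie in one of the spaces $\mathcal F$ and have $\Delta\neq0$.

\begin{lemma}\label{boundary}
A matrix $G\in\mathcal B$ determines $I,x,y,w$. Near such a matrix $\partial\Omega=\mathcal B$ is a smooth hypersurface, with $\Omega$ on one side and outer unit normal $yx^T$. The set $\partial\Omega\setminus\mathcal B$ lies in an algebraic set of codimension two. The surface measure $\sigma$ on $\mathcal B$ satisfies
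\begin{equation}\label{area}
\int_{\mathcal B}\varphi\,d\sigma=\sum_I\int_{S_I}\int_{\mathcal S^{M-1}}\int_{W_I}\int_{\mathcal F(x,y,w)}\varphi(G)\,\Delta(G)^2\,dG\,dw\,dy\,dx.
\end{equation}
\end{lemma}

\begin{proof}
Let $G\in\mathcal B$. The points $Ga_i$, $i\in I$, span $y^\perp$ and satisfy a strictly positive linear relation. So they form a simplex with the origin in its relative interior. All other points, of which there is at least one, satisfy $\ip{y,Ga_j}<0$. Thus the origin lies in the relative interior of a facet of $\conv\{Ga_i\}$, and this facet determines $I,x,y,w$.

For $G'$ near $G$, the points $G'a_i$, $i\in I$, still form a facet, whose outer unit normal $y(G')$ depends smoothly on $G'$. A positive multiple of $G'x$ lies in this facet. Hence $G'\in\Omega$ if and only if $\ip{y(G'),G'x}<0$, and the zeros of this function belong to $\mathcal B$. Since $Gx=0$, its gradient at $G$ is $yx^T$.

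Conversely, let $G\in\partial\Omega$. Then $0\in\conv\{Ga_i\}$, and a limit of separating directions gives a unit $y$ with $\ip{y,Ga_i}\leq0$ for all $i$. Let $I$ be the set of indices with equality, so that $0\in\conv\{Ga_i:i\in I\}$. Discard the matrices for which some $M-1$ of the points $Ga_i$ are linearly dependent, or some $M+1$ of them fail to span $\R^M$. As $M+1\leq N$ and $C$ is generic, these matrices form an algebraic set of codimension two. For the remaining ones, $\#I=M$, the relation is strictly positive and $G$ has rank $M-1$ on $L_I$. Hence $G\in\mathcal B$.

To prove \eqref{area}, let $X$ be the restriction of $G$ to $L_I$. Move $x$ infinitesimally by $\xi\in L_I\cap x^\perp$ and $y$ by $\eta\in y^\perp$. The equations $Xx=0$ and $X^Ty=0$ show that, modulo $y^\perp\otimes x^\perp$, the matrix $X$ moves by
$$-(X\xi)x^T-y(X^T\eta)^T.$$
The two terms are orthogonal to each other and to $y^\perp\otimes x^\perp$, and each contributes the Jacobian $|\Delta|$. The restriction of $G$ to $L_I^\perp$ is constrained only by the open condition $w\in W_I$, and Lebesgue measure on these restrictions is the product of $dw$ and Lebesgue measure on $y^\perp\otimes L_I^\perp$. Now \eqref{area} is the area formula.
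\end{proof}

Put $\Per_t=\int_{\mathcal B}p_t\,d\sigma$. This is finite, because $\partial\Omega$ is a semialgebraic cone and so its area in a ball grows polynomially with the radius.

\begin{lemma}\label{deriv}
We have
$$\Big|\frac{d}{dt}\Prob(\kappa_t\leq m)\Big|\leq\frac{A}{\sqrt{t(1+tm)}}\,\Per_t.$$
\end{lemma}

\begin{proof}
By Lemma~\ref{cov}, $\partial_tp_t=-\frac12\operatorname{div}(T\nabla p_t)$. The singular part of $\partial\Omega$ has zero area and $p_t$ has Gaussian decay, so the Gauss--Green theorem applies:
$$\frac{d}{dt}\Prob(\kappa_t\leq m)=-\frac12\int_{\mathcal B}\ip{T(yx^T),\nabla p_t}\,d\sigma=-\frac12\sum_{a=1}^{d-1}\int_{\mathcal B}\partial_ap_t\,d\sigma.$$
Here $\partial_a$ is the derivative in the direction $(J_ay)(J_ax)^T$. By \eqref{skew} this direction belongs to $y^\perp\otimes x^\perp$, so it is parallel to $\mathcal F$ and constant on $\mathcal F$. We apply \eqref{area} and integrate by parts on each $\mathcal F$:
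$$-\frac12\int_{\mathcal F}\Delta^2\,\partial_ap_t\,dG=\int_{\mathcal F}\Delta\,(\partial_a\Delta)\,p_t\,dG.$$
By the Cauchy--Schwarz inequality and \eqref{area} with $\varphi=p_t$, it suffices to prove
\begin{equation}\label{fibre}
t\Big(1+\frac{t(m-1)}{d+2}\Big)\int_{\mathcal F}(\partial_a\Delta)^2\,p_t\,dG\leq\int_{\mathcal F}\Delta^2\,p_t\,dG.
\end{equation}

By unitary invariance we may assume $y=(1,0,\dots,0)^T$. After normalization, $p_t$ is a Gaussian density on $\mathcal F$. Its inverse covariance is a compression of $\Sigma_t^{-1}$, so its covariance lies between $t\,\Id$ and $d\,\Id$. The condition $G^Ty=w$ involves only the first block, and every other block is constrained only by $B_jx=0$. Therefore the blocks remain independent, and $B_2,\dots,B_m$ remain centered.

As a basis of $y^\perp$ take the real coordinate vectors, beginning with $J_ay$. In $L_I\cap x^\perp$ take an orthonormal basis such that the projection of $J_ax$ is a multiple of its first vector. The matrix $X$ of $G\colon L_I\cap x^\perp\to y^\perp$ then satisfies the assumptions of Lemma~\ref{det} with $r=m-1$. Moreover, $|\Delta|=|\det X|$ and $|\partial_a\Delta|\leq|\det X_0|$. This gives \eqref{fibre}.
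\end{proof}

\begin{lemma}\label{per}
We have $\Per_t\leq A\sqrt m\;\Prob\big(\kappa_t\in\{m,m+1\}\big)$.
\end{lemma}

\begin{proof}
The measure $p_t\,d\sigma$ on $\mathcal B$ is invariant under $U(m,\K)$, so under this measure $y$ is uniformly distributed on the sphere. Hence
\begin{equation}\label{ym}
\int_{\mathcal B}|y_m|\,p_t\,d\sigma\geq\frac{\Per_t}{A\sqrt m}.
\end{equation}
On the space of pairs $(G,B_{m+1})$ consider the flow $R_s$ which fixes $B_1,\dots,B_{m-1}$ and maps
$$(B_m,B_{m+1})\mapsto(B_m\cos s+B_{m+1}\sin s,\ -B_m\sin s+B_{m+1}\cos s).$$
It preserves the Gaussian measure. Its velocity normal to the hypersurface $\mathcal B\times\R^{d\times N}$ is $\ip{y_m,B_{m+1}x}$, which given $G$ has the law $\mathcal N(0,|y_m|^2)$. So the total absolute flux of the Gaussian measure through this hypersurface is $\sqrt{2/\pi}$ times the left-hand side of \eqref{ym}.

Let $Q$ be a compact subset of the hypersurface on which the normal velocity does not vanish. For small $\theta$ the map $(s,\omega)\mapsto R_s\omega$ is injective on $[0,\theta)\times Q$, and its image has probability $\theta$ times the absolute flux through $Q$. At every point of $Q$ the line $\ell_0$ touches $D$, by \eqref{touch}. Since $R_s$ rotates $D$ by the angle $s$, the image is contained in $\mathcal E_\theta$. By Lemma~\ref{dich}(b), the flux through $Q$ is at most $A\,\Prob(\kappa_t\in\{m,m+1\})$. Take the supremum over $Q$ and use \eqref{ym}.
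\end{proof}

\begin{corollary}\label{speed}
There is an absolute constant $A_0$ such that, for every closed convex cone and every $m\geq1$, the function $t\mapsto\Prob(\kappa_t\leq m)$ is absolutely continuous on $[0,1]$ and
$$\Big|\frac d{dt}\Prob(\kappa_t\leq m)\Big|\leq\lambda_m(t)\,\Prob\big(\kappa_t\in\{m,m+1\}\big)\quad\text{a.e.},\qquad\lambda_m(t)=A_0\sqrt{\frac m{t(1+tm)}}.$$
\end{corollary}

\begin{proof}
For every real $m>0$ we have
\begin{equation}\label{log}
\int_0^1\lambda_m(t)\,dt=2A_0\operatorname{arsinh}\sqrt m\leq A_0\ln(4m+4).
\end{equation}
If $m\geq n$, the probability equals one. If $C$ is a subspace, then $\kappa_t=\lceil\dim_{\R}C/d\rceil$ almost surely, by Lemma~\ref{dich}(a). We exclude these cases.

Suppose first that $C$ has finitely many generators with $0\notin\conv\{a_i\}$. By Lemma~\ref{dich}(a), the origin is almost surely either outside $\conv\{Ga_i\}$ or in its interior. Both conditions are open in $G$ and in the generators. So the law of $\kappa_t$ is continuous in $t\in[0,1]$ and in the generators. For generic cones the claim now follows from Lemmas~\ref{deriv} and~\ref{per}. Its integrated form passes to limits by dominated convergence. Repeating and perturbing generators, we obtain it for all cones of the present type.

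In general, let $C_j$ be generated by the first $j$ terms of a dense sequence in $\ri C$. As $C$ is not a subspace, $0\notin\ri C$, so the claim holds for $C_j$. If $\ker G\cap C=\{0\}$, the same is true for all $C_j$. If $GC=\R^M$, then $GC_j=\R^M$ for large $j$, and $\ker G$ contains a nonzero vector of $C_j\subset C$. By Lemma~\ref{dich}(a), the law of $\kappa_t$ for $C_j$ converges to that for $C$, for every $t$. We pass to the limit once more.
\end{proof}

Corollary~\ref{speed} says that the distribution of $\kappa_t$ travels with speed of order at most $\lambda_m(t)$. Integrating this speed gives the main result.

\begin{theorem}\label{main}
There is an absolute constant $A$ such that the following holds for $\K\in\{\C,\H\}$, every $n$ and every closed convex cone $C\subset\K^n$.
\begin{enumerate}
\item[(a)] For all integers $m\geq1$ and $k\geq0$, a Gaussian matrix $\Fi\in\K^{m\times n}$ satisfies
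\begin{align*}
\Prob(\ker\Fi\cap C=\{0\})&\geq\Prob\big(V_C\leq d(m-k)\big)-Am\,e^{-k/A},\\
\Prob(\ker\Fi\cap C=\{0\})&\leq\Prob\big(V_C\leq d(m+k)\big)+Am\,e^{-k/A}.
\end{align*}
\item[(b)] The variables $\kappa(C)$ and $V_C$ can be coupled so that $\E|\kappa(C)-V_C/d|\leq A\ln(2+\delta(C))$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $m_0=m+k+1$, $\bar\kappa_t=\min(\kappa_t,m_0)$ and $h(u)=1/(1+e^u)$. Define
$$\Psi(t,u)=\E h(\bar\kappa_t-u)=h(m_0-u)+\sum_{j=0}^{m_0-1}\Prob(\kappa_t\leq j)\big(h(j-u)-h(j+1-u)\big).$$
The term $j=0$ does not depend on $t$. Corollary~\ref{speed} and the inequality $|h''|\leq|h'|$ give
$$|\partial_t\Psi|\leq\lambda_{m_0}(t)\,\E\big(h(\bar\kappa_t-1-u)-h(\bar\kappa_t+1-u)\big)\leq2e\,\lambda_{m_0}(t)\,\partial_u\Psi.$$
Let $\Lambda(t)=2e\int_0^t\lambda_{m_0}$ and $L=\Lambda(1)$. Then $\Psi(t,u+\Lambda(t))$ is nondecreasing in $t$ and $\Psi(t,u-\Lambda(t))$ is nonincreasing. Consequently,
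$$\Psi(t,u)\leq\Psi(1-t,u+L)\qquad\text{for }t\in\{0,1\},\ u\in\R.$$
With $r=(k-L)/2$ and $t\in\{0,1\}$, this yields
$$\Prob(\kappa_t\leq m)\leq\Psi(t,m+r)+e^{-r}\leq\Psi(1-t,m+k-r)+e^{-r}\leq\Prob(\kappa_{1-t}\leq m+k)+2e^{-r}.$$
By \eqref{log}, $L\leq A_1\ln m_0$ with an absolute constant $A_1\geq2$. The error may be replaced by $\min(1,2e^{-r})\leq(2e^{-r})^{2/A_1}\leq2m_0e^{-k/A_1}$. Therefore
\begin{equation}\label{compare}
\Prob(\kappa_t\leq m)\leq\Prob(\kappa_{1-t}\leq m+k)+Am\,e^{-k/A},\qquad t\in\{0,1\}.
\end{equation}
The upper bound in (a) follows from \eqref{compare} with $t=0$ and from \eqref{crofton}. The lower bound is trivial for $k=0$ and for $k>m$. Otherwise \eqref{crofton} gives $\Prob(V_C\leq d(m-k))\leq\Prob(\kappa_1\leq m-k+1)$, and we apply \eqref{compare} with $t=1$ and with $m-k+1$, $k-1$ in place of $m$, $k$.

(b) Realize $\kappa_0$, $\kappa_1$ and $V_C$ as nondecreasing functions of one uniform variable. By \eqref{crofton}, $|\kappa_1-V_C/d|\leq1$. Since $\lambda_m$ increases with $m$, Corollary~\ref{speed} gives
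$$\E|\kappa_0-\kappa_1|=\sum_{m\geq1}\big|\Prob(\kappa_0\leq m)-\Prob(\kappa_1\leq m)\big|\leq2\int_0^1\E\lambda_{\kappa_t}(t)\,dt.$$
For every $t$, the first rows of the blocks are independent standard Gaussian vectors. Applying \eqref{crofton} to these rows alone, we get $\Prob(\kappa_t>m)\leq\Prob(V_C\geq m)$, so $\E\kappa_t\leq1+\delta(C)$. The function $m\mapsto\lambda_m(t)$ is concave. Jensen's inequality and \eqref{log} now give $\E|\kappa_0-\kappa_1|\leq2A_0\ln(4\delta(C)+8)$.
\end{proof}

\section{Signal reconstruction}

Let $f$ be a finite convex function on $\K^n$, and let $C$ be the closure of its descent cone $\{z:f(x_0+\varepsilon z)\leq f(x_0)\text{ for some }\varepsilon>0\}$. Taking the closure does not affect the probability of reconstruction. Indeed, if $C$ is a subspace, it equals the descent cone. Otherwise, by Lemma~\ref{dich}(a), a kernel which meets $C$ nontrivially almost surely meets $\ri C$, which consists of nonzero descent directions. So $\kappa(C)$ is almost surely the least number of measurements for which minimization of $f$ reconstructs $x_0$.

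We now take $f(x)=\norm x_1=\sum|x_i|$. We also allow $\K=\R$, where Theorem~\ref{main}(b) is immediate from \eqref{crofton}. Let $\mathcal R_d\sim\chi^2(d)/d$ be the Rayleigh quotient of a single measurement, normalized to have mean one, and let $Y_\tau=(\sqrt{\mathcal R_d}-\tau)_+^2$. For $\rho\in(0,1)$ put
\begin{align*}
\psi_d(\rho)&=\min_{\tau\geq0}\big\{\rho(1+\tau^2)+(1-\rho)\,\E Y_\tau\big\},\\
\omega_d(\rho)&=\frac{2\rho\tau_*^2}{d}+(1-\rho)\Big(\Var Y_{\tau_*}-\frac2d\,\E Y_{\tau_*}\Big),
\end{align*}
where $\tau_*$ is the minimizer. It is unique, positive and continuous in $\rho$. The function $\psi_d$ is the known transition curve for real matrices and signals with blocks of length $d$, see \cite{stojnic}.

\begin{theorem}\label{sparse}
Let $x_0\in\K^n$ have exactly $s$ nonzero coordinates, $1\leq s<n$, and let $\kappa$ be the least number of Gaussian measurements over $\K$ from which $\ell_1$-norm minimization reconstructs $x_0$. Then
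$$|\E\kappa-n\psi_d(s/n)|\leq A\,(\ln n+n/s).$$
If $n\to\infty$ and $s/n\to\rho\in(0,1)$, then $\omega_d(\rho)>0$ and
$$\frac{\kappa-n\psi_d(s/n)}{\sqrt{n\,\omega_d(\rho)}}\longrightarrow\mathcal N(0,1)\quad\text{in distribution}.$$
Moreover, $\psi_4(\rho)<\psi_2(\rho)<\psi_1(\rho)$ for every $\rho\in(0,1)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{main}(b), it suffices to prove the first two claims for $V_C/d$ in place of $\kappa$. This is a real computation in the spirit of \cite{almt,gnp}. Let $S$ be the support of $x_0$ and $u_i=x_{0,i}/|x_{0,i}|$ for $i\in S$. The polar $C^\circ$ is generated by the subdifferential $Q$ of the $\ell_1$-norm at $x_0$. For a standard Gaussian vector $g\in\R^N$ we thus have $Z:=\dist^2(g,C^\circ)=\min_{\tau\geq0}H(\tau)$, where
$$H(\tau)=\dist^2(g,\tau\sqrt d\,Q)=\sum_{i\in S}|g_i-\tau\sqrt d\,u_i|^2+\sum_{i\notin S}(|g_i|-\tau\sqrt d)_+^2.$$
Let $H_*=H(\tau_*)$, with $\tau_*$ taken at $s/n$. Direct calculation gives
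\begin{equation}\label{moments}
\E H_*=dn\,\psi_d(s/n),\qquad\Var H_*-2\,\E H_*=d^2n\,\omega_d(s/n),\qquad\E H'(\tau_*)=0.
\end{equation}
The function $H(\tau)-ds\tau^2$ is convex, so $0\leq H_*-Z\leq H'(\tau_*)^2/(4ds)$. Each summand of $H'(\tau_*)$ is a $2\sqrt d$-Lipschitz function of $g_i$, so $\Var H'(\tau_*)\leq4dn$. Hence $\E|H_*-Z|\leq n/s$. As $\E Z=\delta(C)$ by \eqref{steiner}, the first claim follows.

Let $s/n\to\rho$ and abbreviate $\psi=\psi_d(\rho)$, $\omega=\omega_d(\rho)$. Lyapunov's theorem for $H_*$ shows that $(Z-\delta(C))/\sqrt n$ tends to $\mathcal N(0,d^2\omega+2d\psi)$. Realize $Z$ as $\chi^2(V_C)$. Then $\E(Z-V_C)^2=2\delta(C)=O(n)$, so $V_C/n\to d\psi$ in probability. Conditioning on $V_C$, we get for every real $u$
$$\E e^{iu(Z-\delta(C))/\sqrt n}=e^{-u^2d\psi}\,\E e^{iu(V_C-\delta(C))/\sqrt n}+o(1).$$
Therefore $(V_C-\delta(C))/\sqrt n$ tends to $\mathcal N(0,d^2\omega)$.

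To see that $\omega>0$, let $P=\frac12\nabla_gH_*$. This is $g$ minus its projection onto a convex set, so $\norm P^2=H_*$ and $\nabla P$ is symmetric with eigenvalues in $[0,1]$. Let $b_j$ be the squared $L^2$-norm of the component of degree $j$ in the Hermite expansion of $P$. Since $H$ is homogeneous of degree two in $(g,\tau)$ and $\E H'(\tau_*)=0$,
$$\sum_jjb_j=\E\norm{\nabla P}^2\leq\E\operatorname{tr}\nabla P=\E\ip{g,P}=\E H_*=\sum_jb_j.$$
It follows that
$$\Var H_*=\sum_j\frac{4b_j}{j+1}\geq b_0+\sum_j(3-j)b_j\geq b_0+2\,\E H_*.$$
Here $b_0=\norm{\E P}^2=ds\tau_*^2$, so \eqref{moments} gives $\omega\geq\rho\tau_*^2/d>0$.

Finally, $\mathcal R_{2d}$ is distributed as the average of two independent copies of $\mathcal R_d$. For $\tau>0$ the function $r\mapsto(\sqrt r-\tau)_+^2$ is convex, and strictly convex for $r>\tau^2$. So $\E Y_\tau$ strictly decreases when $d$ is doubled, and $\psi_{2d}<\psi_d$.
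\end{proof}

The last paragraph of the proof is a precise form of the explanation suggested in \cite{bb}: quaternion signals need fewer measurements because their Rayleigh quotient is more concentrated. For instance, at $\rho=1/8$ the values of $\psi_1,\psi_2,\psi_4$ are approximately $0.38$, $0.33$ and $0.29$.

\medskip
Since our bounds do not depend on $n$, they also apply to the optimal values of penalized problems. Gaussian noise is covered by fixing one coordinate of $x$.

\begin{corollary}
Let $\K\in\{\C,\H\}$, let $f$ be a continuous convex function on a nonempty compact convex set $S\subset\K^n$, and let $\mu_t(m)=\min_{x\in S}\{\norm{G_t^{(m)}x}+f(x)\}$. Then for all $r\in\R$, $m\geq1$, $k\geq0$ and $t\in\{0,1\}$,
$$\Prob(\mu_t(m)>r)\leq\Prob(\mu_{1-t}(m+k)>r)+Am\,e^{-k/A}.$$
\end{corollary}

\begin{proof}
Consider the compact convex set $\{(x,z)\in S\times\K^p:\sqrt{dp}\,\norm z+f(x)\leq r\}$. If it is empty, both probabilities are $1$. If it contains the origin, both are $0$. Otherwise it generates a closed convex cone in $\K^{n+p}$. For large $p$, the kernel of a matrix $[G\ \ G']$ from either ensemble meets this cone trivially exactly when
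$$\min_{x\in S}\big\{\sqrt{dp}\,\norm{(G'G'^T)^{-1/2}Gx}+f(x)\big\}>r.$$
By the law of large numbers, $G'G'^T/(dp)\to\Id$ as $p\to\infty$. So \eqref{compare} gives the claim for all $r$ outside a countable set, and right-continuity gives it for all $r$.
\end{proof}

\section{Conclusion}

A quaternion Gaussian matrix contains a quarter of the randomness of a real Gaussian matrix acting between the same spaces. We have shown that no convex cone can tell them apart by more than a logarithmic number of measurements, and the same holds for complex matrices. In particular, the probability of sparse reconstruction over $\C$ and $\H$ is now known asymptotically throughout the transition window.

The example in the introduction shows that some error in Theorem~\ref{main} is unavoidable. We do not know whether the logarithm can be replaced by a constant. Our proof uses convexity in an essential way, so it makes no claim about restricted isometry constants or about the sharp threshold for reconstructing all sparse signals with one matrix. Another natural question is whether the kinematic formula for two cones, one of them rotated by a random element of $U(n,\K)$, holds with the same precision.

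\end{document}
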